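\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\skal}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{prop}[defi]{Proposition}

\begin{document}
\title{Fast Griffin-Lim algorithm:\\ The default configuration does not converge\\ on typical long real signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fast Griffin-Lim algorithm (FGLA) reconstructs a signal from the magnitudes of its short-time Fourier transform. Its convergence theory covers momentum $\alpha<1/2$, whereas the value in common use is $0.99$. We prove that this gap cannot be closed, even for exact magnitudes of typical signals. Take a Hann window of length 2048 with 75\% overlap, $\alpha\in[0.94,1)$ and random initial phases. Let the signal be any real signal of length $L$ and bounded mean power, plus white Gaussian noise of fixed positive variance. With probability $1-O(e^{-cL})$, the relative step length and the relative fixed point residual of FGLA stay above a positive constant, independent of $L$, at every iteration. The result holds for a class of compactly supported windows and all $\alpha<1$ above an explicit threshold, which for Hann windows tends to $1/2$ as the overlap grows. For large overlap and randomly perturbed initial values we also prove nonconvergence of the Accelerated Griffin-Lim algorithm, in a parameter range that contains its ten best reported choices. The constants are not estimated and may be very small.
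\end{abstract}

\section{Introduction}

Many audio systems produce only the magnitudes of a \emph{short-time Fourier transform} (STFT) and need a phase before they can output sound. The classical tool is the \emph{Griffin-Lim algorithm} (GLA) \cite{GLA}. Perraudin, Balazs and S{\o}ndergaard \cite{FGLA} added a momentum term with a parameter $\alpha$ and obtained the \emph{Fast Griffin-Lim algorithm} (FGLA). Their choice $\alpha=0.99$ has become standard. Together with a Hann window, 75\% overlap and random initial phases, it is the default of the library librosa \cite{librosa}.

Nenov, Nguyen, Balazs and Bo\c{t} \cite{AGLA} proved a convergence theorem for FGLA with $\alpha<1/2$ and for a three-parameter extension, the \emph{Accelerated Griffin-Lim algorithm} (AGLA). The parameters that perform best in their experiments lie far outside the range of the theorem. They observed convergence there as well, and left this regime for further study. A related question was raised in \cite{PBES}.

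Momentum methods are known to cycle on suitably designed objective functions \cite{LRP,GTD,FHDA,PT}. Such examples do not decide the question above. In spectrogram inversion the transform is prescribed, exact magnitudes form a thin subset of all nonnegative vectors, and nobody selects the signal or the starting point adversarially. One could therefore still hope for convergence on typical data.

We show that this hope is false for long real signals. Let the window length be $q$ times the hop size, with $q\geq4$ even, and let $\rho_1$ be the correlation of two consecutive windows. Under mild assumptions on the window, Theorem \ref{thm:FGLA} states that FGLA with random initial phases and
\begin{equation}\label{eq:threshold}
\alpha_*:=\frac{1}{2\rho_1\cos\frac{\pi}{q+1}}<\alpha<1
\end{equation}
fails to converge, except with a probability that is exponentially small in the signal length. The signal can be white noise, or any signal of bounded mean power with a weak white noise component, and its magnitudes are given exactly. The default configuration has $\alpha_*<0.94$. For Hann windows $\alpha_*\to1/2$ as $q\to\infty$, so the bound of \cite{AGLA} is sharp on typical data in this limit. Theorem \ref{thm:AGLA} treats AGLA for large overlap and randomly perturbed initial values.

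The main step is the construction of a short signal whose exact magnitudes force a few coefficients to change sign forever, for an open set of initial values. This behaviour survives small changes of the short signal and arbitrary changes elsewhere. A long random signal contains many approximate copies of it. This last step is the rare-region argument familiar from disordered systems \cite{Lifshitz}.

\section{The Phase Retrieval Problem}

Throughout the paper we fix an integer hop size $a\geq5$, an even integer $q\geq4$, and $W=qa$. The window $g\colon\Z\to[0,\infty)$ is positive on $\{0,\dots,W-2\}$ and vanishes outside $\{0,\dots,W-1\}$. This includes the periodic Hann window, written as $g(\ell)=\sin^2(\pi(\ell+1)/W)$. Put $g_j(\ell)=g(\ell-ja)$ and call the support of $g_j$ \emph{frame} $j$. The STFT of a real signal $x$ is
\[
(Tx)_{j,k}=W^{-1/2}\sum_\ell g_j(\ell)x(\ell)e^{-2\pi ik\ell/W},\qquad k\in\Z_W .
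\]
Signals in $\R^L$ are indexed cyclically, and $L$ is a multiple of $W$. Our constructions are local, so we carry them out with finitely supported signals on $\Z$.

The operator $T^*T$ is multiplication by the positive $a$-periodic sequence $S=\sum_jg_j^2$. Replacing $g$ by $g/\sqrt S$ and $x$ by $\sqrt S\,x$ changes neither the coefficients nor the algorithms. We therefore assume $S=1$, so that $T$ is an isometry. For this normalized window we set
\[
\rho_k=\frac{\skal{g_0,g_k}}{\norm{g_0}^2},\qquad \chi_j=W^{-1/2}g_j .
\]
The $\chi_j$ are linearly independent on $\Z$, and the zero-frequency coefficient $(Tx)_{j,0}=\skal{\chi_j,x}$ is real.

The task is to find a signal with prescribed magnitudes $s$. In this paper always $s=|Tx|$ for some real $x$, so an exact solution exists. Let $\ph(z)=z/|z|$ and $\ph(0)=1$, applied componentwise. One step of GLA, written for signals, is
\[
\Phi_s(v)=T^*\big(s\cdot\ph(Tv)\big).
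\]
In the notation of \cite{AGLA}, $T\Phi_s(v)=P_{C_1}(P_{C_2}(Tv))$. The map $\Phi_s$ sends real signals to real signals, and it is linear in $s$. If $(Tv)_\iota\neq0$ whenever $s_\iota\neq0$, then $\Phi_s$ is smooth near $v$. Its derivative $H$ at $v$ is the symmetric positive semidefinite operator with
\begin{equation}\label{eq:hess}
\skal{Hh,h}=\sum_{s_\iota\neq0}\frac{s_\iota}{|(Tv)_\iota|}\Big(\operatorname{Im}\big(\overline{\ph(Tv)_\iota}\,(Th)_\iota\big)\Big)^2 .
\end{equation}

We write $\norm{\cdot}_I$ for the Euclidean norm on a set $I$ of samples. If $I'$ is the union of the frames that meet $I$, then for all signals $x,x'$ and every unimodular vector $u$
\begin{equation}\label{eq:local}
\norm{T^*\big((|Tx|-|Tx'|)\cdot u\big)}_I\leq\norm{x-x'}_{I'} .
\end{equation}
Indeed, only the frames meeting $I$ contribute on the left, and their coefficients depend only on the samples in $I'$.

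The next proposition, proved in the appendix, is the basis of our results. It provides a signal that is silent in the frames $1,\dots,r$, together with a stable but incorrect fixed point of GLA that is not silent there. In these frames the fixed point determines all phases except those at frequency zero.

\begin{prop}\label{prop:back}
Let $1\leq r\leq q$, $\delta>0$ and $\mathcal J=\{2-3q,\dots,r+3q-1\}\setminus\{1,\dots,r\}$. There are smooth families of real signals $x_z$ and $v_z$, defined for $z$ near a point $z^*$ of a Euclidean space, with the following properties.
\begin{enumerate}
\item[(i)] $(Tx_z)_{j,k}\neq0$ if and only if $j\in\mathcal J$, and $\Phi_{|Tx_z|}(v_z)=v_z$.
\item[(ii)] The signal $v^*=v_{z^*}$ satisfies $\skal{\chi_j,v^*}=0$ for $1\leq j\leq r$. All its other coefficients in the frames $\mathcal J\cup\{1,\dots,r\}$ are nonzero.
\item[(iii)] The map $z\mapsto(\skal{\chi_j,v_z})_{j=1}^r$ has a surjective derivative at $z^*$.
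\item[(iv)] The derivative $H$ of $\Phi_{|Tx_{z^*}|}$ at $v^*$ has its spectrum in $[0,1)$, and $\skal{H\chi_j,\chi_j}\leq\delta$ for $1\leq j\leq r$.
\end{enumerate}
\end{prop}

\section{The Algorithms}

For a sequence $(t_n)$ we abbreviate $t_n^\alpha=t_n+\alpha(t_n-t_{n-1})$. Given $\alpha,\beta\geq0$, $\gamma>0$ and initial signals $t_{-1},t_0$, AGLA is the iteration
\begin{equation}\label{eq:AGLA}
c_n=t_n^\alpha,\qquad t_{n+1}=(1-\gamma)\,t_n^\beta+\gamma\,\Phi_s(c_n),\qquad n\geq0 .
\end{equation}
Applying $T$ gives the form used in \cite{AGLA}, with the same norms. FGLA is the case $\gamma=1$. We define the \emph{effective momentum} $\nu=\gamma\alpha+(1-\gamma)\beta$ and work under the conditions
\begin{equation}\label{eq:cond}
0<\gamma<2,\qquad 2\beta|1-\gamma|<2-\gamma,\qquad \nu<1 .
\end{equation}
For FGLA they reduce to $\alpha<1$.

The result we compare with is \cite[Theorem IV.1]{AGLA}. For $\gamma\leq1$ it states that \eqref{eq:cond} and $\nu<1-\gamma/2$ imply $t_n-t_{n-1}\to0$, for all magnitudes and initial values. By \eqref{eq:AGLA} it then follows that
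\begin{equation}\label{eq:regular}
c_{n+1}-c_n\to0\qquad\text{and}\qquad\Phi_s(c_n)-c_n\to0 .
\end{equation}
For FGLA the hypothesis reads $\alpha<1/2$.

We use the following model of a typical signal.
\begin{enumerate}
\item[(S)] $s=|Tx|$ with $x=x^\flat+\tau\xi$. Here $x^\flat\in\R^L$ is any deterministic signal with $\|x^\flat\|^2\leq L$, the number $\tau>0$ is fixed, and $\xi$ has independent standard normal entries.
\end{enumerate}
The choice $x^\flat=0$ gives white noise. The proofs use only that the noise samples are independent Gaussians with variances in a fixed compact subset of $(0,\infty)$, and that $\|x^\flat\|^2=O(L)$. It therefore does not matter whether (S) is imposed before or after the window is normalized.

We consider two initializations. Their randomness is independent of $x$.
\begin{enumerate}
\item[(R)] \emph{Random phases.} $t_{-1}=t_0=\operatorname{Re}T^*(s\cdot u)$. The $u_{j,k}$ with $0\leq k\leq W/2$ are independent and uniform on the unit circle, and $u_{j,-k}=\overline{u_{j,k}}$ for $0<k<W/2$.
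\item[(P)] \emph{Perturbed start.} Any measurable rule assigns to $x$ two real signals of norm at most $\norm s$. We obtain $t_{-1}$ and $t_0$ from them by adding independent white Gaussian noises of a fixed variance $\tau'^2>0$.
\end{enumerate}
The rule in (P) may return the zero-phase reconstruction, the reconstruction from any phase estimate, or $x$ itself.

\section{Persistent sign changes}

If only zero-frequency magnitudes were present, $\Phi_s$ would act through the signs of finitely many real numbers. We first describe cycles of such a system, allowing an arbitrary threshold for each sign.

\begin{defi}
A \emph{sign cycle} consists of an integer $1\leq r\leq q$, amplitudes $b_1,\dots,b_r>0$, thresholds $\theta_1,\dots,\theta_r\in\R$, a periodic sequence $(\sigma(n))_{n\geq0}$ in $\{\pm1\}^r$, and a sequence $(e_n)_{n\geq-1}$ in the span of $\chi_1,\dots,\chi_r$. We require that, for some $\mu>0$ and all $n\geq0$ and $j$,
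\begin{gather}
e_{n+1}=(1-\gamma)e_n^\beta+\gamma\sum_{k=1}^rb_k\sigma_k(n)\chi_k,\label{eq:cyc1}\\
\sigma_j(n)\big(\skal{\chi_j,e_n^\alpha}-\theta_j\big)\geq\mu,\qquad\norm{e_{n+1}^\alpha-e_n^\alpha}\geq\mu.\label{eq:cyc2}
\end{gather}
The cycle \emph{starts at rest} if $e_{-1}=e_0=-\sum_kb_k\chi_k$.
\end{defi}

Every sign cycle occurs, in a robust way, inside the actual algorithm with exact magnitudes.

\begin{thm}\label{thm:trap}
Assume \eqref{eq:cond}, and let a sign cycle and $\eta>0$ be given. There are intervals $I\subset I'$ of fewer than $10W$ samples, with $I$ containing the frames $1,\dots,r$, a number $\eps>0$, and nonempty open sets $X\subset\R^{I'}$ and $Y\subset\R^I\times\R^I$, such that the following holds for all $L\geq10W$ and all $x\in\R^L$ with $x|_{I'}\in X$.
\begin{enumerate}
\item[(i)] If $(t_{-1}|_I,t_0|_I)\in Y$, then the iterates \eqref{eq:AGLA} with $s=|Tx|$ satisfy
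\begin{equation}\label{eq:shadow}
\big|\eps^{-1}\skal{\chi_j,t_n}-\skal{\chi_j,e_n}+\theta_j\big|\leq\eta\qquad(n\geq-1,\ 1\leq j\leq r).
\end{equation}
\item[(ii)] If the cycle starts at rest, then the initialization \textup{(R)} satisfies the hypothesis of \textup{(i)} whenever the phases of the frames contained in $I$ lie in a certain nonempty open set. This set does not depend on $x$ or $L$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $(1+2\alpha)\eta<\mu$. Let $\bar\sigma$ be the mean of $\sigma(n)$ over a period, and put $\bar e=\sum_jb_j\bar\sigma_j\chi_j$. Apply Proposition \ref{prop:back} with a number $\delta$ that is fixed in Step 1. Let $I$ be the union of the frames $2-3q,\dots,r+3q-1$, and let $I'$ be the union of the frames meeting $I$. Then $|I'|\leq(r+9q-5)a<10W$.

\textbf{Step 1: A reference trajectory.} Define $w_{-1}=e_{-1}-\bar e$, $w_0=e_0-\bar e$ and
\begin{equation}\label{eq:ref}
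w_{n+1}=(1-\gamma)w_n^\beta+\gamma\Big(Hw_n^\alpha+\sum_jb_j(\sigma_j(n)-\bar\sigma_j)\chi_j\Big).
\end{equation}
Then $w_n=\sum_jp_{j,n}(H)\chi_j$, where $p_{j,n}(\lambda)$ solves the scalar recursion of Lemma \ref{lem:lin}, with initial values and a forcing term that do not depend on $H$. By \eqref{eq:cyc1} we have $\sum_jp_{j,n}(0)\chi_j=e_n-\bar e$. The lemma shows that $(w_n)$ is bounded and that $|p_{j,n}(\lambda)-p_{j,n}(0)|\leq C\lambda$ on $[0,1]$. The spectral theorem and the Cauchy--Schwarz inequality give
\[
\big|\skal{\chi_i,(p_{j,n}(H)-p_{j,n}(0))\chi_j}\big|\leq C\skal{H\chi_i,\chi_i}^{1/2}\skal{H\chi_j,\chi_j}^{1/2}\leq C\delta .
\]
Since $C$ is independent of $\delta$, we can fix $\delta$ so small that
\begin{equation}\label{eq:close}
|\skal{\chi_j,\bar e+w_n-e_n}|\leq\eta/2\qquad\text{for all }j\text{ and }n .
\end{equation}

\textbf{Step 2: The signal.} Choose $y$ in the span of $\chi_1,\dots,\chi_r$ with $\skal{\chi_j,y}=b_j$ for all $j$. For a vector $\zeta$ to be determined and small $\eps>0$, put
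\[
x^\eps=x_{z^*+\eps\zeta}+\eps y,\qquad s^\eps=|Tx^\eps| .
\]
In the frames $\mathcal J$ the magnitudes $s^\eps$ depend smoothly on $\eps$. In the frames $1,\dots,r$ they equal $\eps|Ty|$, and in all other frames they vanish. Thus $\Phi_{s^\eps}(v)$ is supported in $I$ and depends only on $v|_I$. Separating the $r$ zero-frequency terms, we write
\[
\Phi_{s^\eps}(v)=\Phi^\circ_\eps(v)+\eps\sum_jb_j\sgn\skal{\chi_j,v}\,\chi_j ,
\]
where $\sgn0=1$. By Proposition \ref{prop:back}(ii), $\Phi^\circ_\eps(v)$ extends to a smooth function of $(\eps,v)$ near $(0,v^*)$. Hence, uniformly for bounded $h\in\R^I$,
\[
\Phi^\circ_\eps(v^*+\eps h)=v^*+\eps(Hh+f+J\zeta)+o(\eps).
\]
Here $f$ is the contribution of $y$, and $J$ is the derivative of $z\mapsto\Phi_{|Tx_z|}(v^*)$ at $z^*$.

The derivative of $v_z$ at $z^*$ is $(\mathrm{Id}-H)^{-1}J$. By Proposition \ref{prop:back}(iii) we can therefore choose $\zeta$ such that $h^*=(\mathrm{Id}-H)^{-1}(f+J\zeta+\bar e)$ satisfies
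\begin{equation}\label{eq:offset}
\skal{\chi_j,h^*}=\skal{\chi_j,\bar e}-\theta_j\qquad(1\leq j\leq r).
\end{equation}
Since $Hh^*+f+J\zeta=h^*-\bar e$, we obtain, uniformly for bounded $w$,
\begin{equation}\label{eq:expand}
\Phi^\circ_\eps\big(v^*+\eps(h^*+w)\big)=v^*+\eps(h^*+Hw-\bar e)+o(\eps).
\end{equation}

\textbf{Step 3: Robustness.} Let $\kappa>0$, and let $X$ be the open ball of radius $\kappa\eps$ around $x^\eps|_{I'}$. For $x|_{I'}\in X$ write the iterates as $t_n|_I=v^*+\eps(h^*+\tilde w_n)$. Let $Y$ be the set of initial values with $\norm{\tilde w_n-w_n}<3\kappa$ for $n=-1,0$. Choose $\eps$ so small that the remainder in \eqref{eq:expand} has norm less than $\kappa\eps$ whenever $\norm w\leq1+\sup_n\norm{w_n^\alpha}$. By \eqref{eq:local} and $\skal{\chi_j,v^*}=0$,
\begin{equation}\label{eq:pert}
\tilde w_{n+1}=(1-\gamma)\tilde w_n^\beta+\gamma\Big(H\tilde w_n^\alpha+\sum_jb_j\big(\sgn\skal{\chi_j,h^*+\tilde w_n^\alpha}-\bar\sigma_j\big)\chi_j+R_n\Big),
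\end{equation}
where $\norm{R_n}\leq2\kappa$ as long as $\norm{\tilde w_n^\alpha-w_n^\alpha}\leq1$. This bound holds whatever the iterates do outside $I$.

Suppose that the signs in \eqref{eq:pert} equal $\sigma_j(m)$, and that $\norm{R_m}\leq2\kappa$, at all times $0\leq m<n$. Up to time $n$, the difference $\tilde w-w$ then solves the linear part of \eqref{eq:ref} with forcing $\gamma R_m$. This recursion is exponentially stable by Lemma \ref{lem:lin}, because the spectrum of $H$ lies in $[0,1)$. Hence $\norm{\tilde w_m-w_m}\leq C'\kappa$ for $m\leq n$, with $C'$ independent of $n$, $\kappa$ and $\eps$.

We fix $\kappa$, before choosing $\eps$, such that $(1+2\alpha)C'\kappa\leq1$ and $C'\kappa\norm{\chi_1}\leq\eta/2$. Then \eqref{eq:close} and \eqref{eq:offset} give \eqref{eq:shadow} up to time $n$. Consequently $\skal{\chi_j,h^*+\tilde w_n^\alpha}$ differs from $\skal{\chi_j,e_n^\alpha}-\theta_j$ by at most $(1+2\alpha)\eta<\mu$. By \eqref{eq:cyc2} its sign is $\sigma_j(n)$, and we also have $\norm{R_n}\leq2\kappa$. Induction proves (i).

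\textbf{Step 4: The initial phases.} Let the cycle start at rest. In the frames contained in $I$, take the phases of $T(v^*+\eps h^*)$, except that $u_{j,0}=-1$ for $1\leq j\leq r$. By \eqref{eq:expand} with $w=0$, the signal $T^*(s^\eps\cdot u)$ lies within $\kappa\eps$ of
\[
v^*+\eps\Big(h^*-\bar e-\sum_jb_j\chi_j\Big)=v^*+\eps(h^*+w_0).
\]
A small change of these phases adds an error below $\kappa\eps$. By \eqref{eq:local}, so does replacing $s^\eps$ by $s$, for arbitrary phases in the other frames. As $w_{-1}=w_0$, this proves (ii).
\end{proof}

\section{Nonconvergence of the iterates}

In this section $c,C>0$ denote constants that may depend on the window, the hop size, the parameters of the algorithm and $\tau,\tau'$. They do not depend on $L$, on $x^\flat$, or on the rule in (P).

\begin{lem}\label{lem:prob}
Assume \eqref{eq:cond} and \textup{(S)}, and suppose that a sign cycle exists. Use the initialization \textup{(P)}, or use \textup{(R)} if the cycle starts at rest. Then, with probability at least $1-Ce^{-cL}$,
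\begin{equation}\label{eq:steps}
\inf_{n\geq0}\norm{c_{n+1}-c_n}\geq c\norm s>0 .
\end{equation}
If moreover $\gamma=1$ and $\inf_n\norm{e_{n+1}-e_n^\alpha}>0$, then on the same event
\begin{equation}\label{eq:resid}
\inf_{n\geq0}\norm{\Phi_s(c_n)-c_n}\geq c\norm s .
\end{equation}
\end{lem}

\begin{proof}
The vector $c_{n+1}-c_n$ is a fixed linear combination of $t_{n+1},t_n,t_{n-1}$ whose coefficients sum to zero. For $\gamma=1$ the same is true of $\Phi_s(c_n)-c_n=t_{n+1}-t_n^\alpha$. The thresholds in \eqref{eq:shadow} cancel in such combinations, and $\max_j|\skal{\chi_j,\cdot}|$ is a norm on the span of $\chi_1,\dots,\chi_r$. If Theorem \ref{thm:trap} is applied with a small enough $\eta$, then \eqref{eq:shadow} therefore bounds the norms of these vectors on $I$ from below, by a constant $\kappa_0>0$ and for all $n$.

Take $\lfloor L/(10W)\rfloor$ disjoint translates of $I'$ by multiples of $W$. Theorem \ref{thm:trap} applies to each of them. Since $\|x^\flat\|^2\leq L$, the norm of $x^\flat$ is at most $C$ on at least half of them. On each of these, $x$ lies in the translate of $X$ with a probability bounded away from zero, and these events are independent. By Chernoff bounds, outside an event of probability $Ce^{-cL}$, this happens on at least $cL$ translates and $\norm s^2=\norm x^2\leq CL$.

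Condition on such an $x$. Under (R), each of these translates receives phases as in Theorem \ref{thm:trap}(ii) with a fixed positive probability, independently of the others. Under (P), the two unperturbed signals have bounded norm on at least half of these translates. There the noise places the initial values in $Y$ with a probability bounded away from zero, again independently. A further Chernoff bound yields at least $cL$ disjoint translates on which \eqref{eq:shadow} holds. The squared norms in \eqref{eq:steps} and \eqref{eq:resid} are then at least $\kappa_0^2cL$ for every $n$, which proves the claim.
\end{proof}

Our main theorem follows from a cycle in which a sign change travels back and forth across $q$ frames, moving by one frame per iteration.

\begin{thm}\label{thm:FGLA}
Suppose that $\rho_0\geq\rho_1\geq\dots\geq\rho_{q-1}$ and that $\alpha$ satisfies \eqref{eq:threshold}. Let FGLA be applied to the magnitudes \textup{(S)} with the initialization \textup{(R)} or \textup{(P)}. Then \eqref{eq:steps} and \eqref{eq:resid} hold with probability at least $1-Ce^{-cL}$. On this event $(c_n)$ does not converge, and both statements in \eqref{eq:regular} fail along every subsequence.
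\end{thm}

\begin{proof}
Put $r=q$, $\omega=\pi/(r+1)$ and $b_k=\sin k\omega$ for $0\leq k\leq r+1$. For $0\leq p\leq r$, call
\[
\sum_{1\leq k\leq p}b_k\chi_k-\sum_{p<k\leq r}b_k\chi_k
\]
the state with position $p$. Let $e_{-1},e_0,e_1,\dots$ run periodically through the states with positions
\[
0,\,0,\,1,\,\dots,\,r-1,\,r,\,r,\,r-1,\,\dots,\,1,
\]
and let $\sigma(n)$ be the sign vector of $e_{n+1}$. Then \eqref{eq:cyc1} holds with $\gamma=1$, and the sequence starts at rest. Of two consecutive increments $e_n-e_{n-1}$ and $e_{n+1}-e_n$, either exactly one vanishes, or they are nonzero multiples of different $\chi_k$. Hence $e_{n+1}^\alpha-e_n^\alpha$ and $e_{n+1}-e_n^\alpha$ never vanish. By periodicity and Lemma \ref{lem:prob}, it remains to find the thresholds.

Fix $j\in\{1,\dots,r\}$ and set $m_k=\rho_{|k-j|}b_k$. For $0\leq p\leq r$ define
\[
U(p)=\sum_{k=1}^pm_k+\alpha m_p,\qquad D(p)=\sum_{k=1}^pm_k-\alpha m_{p+1}.
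\]
Up to an increasing affine map, the values $\skal{\chi_j,e_n^\alpha}$ over one period are $U(0),\dots,U(r),D(r),\dots,D(0)$. The position that follows $U(p)$ is $\min(p+1,r)$, and the one that follows $D(p)$ is $\max(p-1,0)$. Thus
\begin{align*}
\sigma_j(n)&=+1\quad\text{at the values }U(p),\ p\geq j-1,\text{ and }D(p),\ p\geq j+1,\\
\sigma_j(n)&=-1\quad\text{at the values }U(p),\ p\leq j-2,\text{ and }D(p),\ p\leq j .
\end{align*}
We have to show that every value of the first kind exceeds every value of the second kind. Below, terms with an argument outside $\{0,\dots,r\}$ are omitted.

For $1\leq k\leq r$ we have $b_{k-1}+b_{k+1}=2b_k\cos\omega$, so $b_{k\pm1}\leq2b_k$. Together with the monotonicity of $\rho$, this gives
\begin{align*}
U(k)-U(k-1)&=(1+\alpha)m_k-\alpha m_{k-1}\geq(1-\alpha)m_k&&(1\leq k\leq j),\\
D(k)-D(k-1)&=(1+\alpha)m_k-\alpha m_{k+1}\geq(1-\alpha)m_k&&(j\leq k\leq r).
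\end{align*}
Since also $U(p)\geq D(p)$, the least value of the first kind is $U(j-1)$ or $D(j+1)$, and the greatest value of the second kind is $D(j)$ or $U(j-2)$. The four remaining comparisons are
\begin{align*}
U(j-1)-U(j-2)&\geq(1-\alpha)\rho_1b_{j-1}>0,\\
D(j+1)-D(j)&\geq(1-\alpha)\rho_1b_{j+1}>0,\\
U(j-1)-D(j)&=b_j\,(2\alpha\rho_1\cos\omega-1)>0,\\
D(j+1)-U(j-2)&=b_j\,(1+2\rho_1\cos\omega-2\alpha\rho_2\cos2\omega)>0 .
\end{align*}
The third is \eqref{eq:threshold}. The fourth follows from $2\rho_1\cos\omega>1$ and $\alpha\rho_2<1$. A threshold $\theta_j$ as in \eqref{eq:cyc2} therefore exists.
\end{proof}

The proof also gives a statement without randomness. By Theorem \ref{thm:trap}, for every $L\geq10W$ there is a nonempty open set of signals and initial phases on which FGLA does not converge.

For AGLA we use a sampled cosine. The idea of projecting a rotation onto a line, and of comparing the phase lag of the method with half the rotation angle, is taken from work on heavy-ball cycles \cite{GTD,FHDA,PT}.

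\begin{thm}\label{thm:AGLA}
Assume \eqref{eq:cond} and $\nu>1-\gamma/2$. There is a number $\rho_*<1$, depending only on $\alpha,\beta,\gamma$, with the following property. If $\rho_1\geq\rho_*$ and AGLA is applied to the magnitudes \textup{(S)} with the initialization \textup{(P)}, then \eqref{eq:steps} holds with probability at least $1-Ce^{-cL}$.
\end{thm}

\begin{proof}
The scalar recursion $p_{n+1}=(1-\gamma)p_n^\beta+\gamma e^{i\omega n}$ has a solution proportional to $e^{i\omega n}$. For this solution $p_n^\alpha=Ge^{i\omega n}$, where
\[
G=\frac{\gamma(1+\alpha-\alpha e^{-i\omega})}{e^{i\omega}-(1-\gamma)(1+\beta-\beta e^{-i\omega})}=1-i\,\frac{1-\nu}{\gamma}\,\omega+O(\omega^2).
\]
Since $0<(1-\nu)/\gamma<1/2$, we can fix $r$ such that $|\arg G|<\omega/2$ for $\omega=\pi/r$. For $1\leq j\leq r$ put
\[
b_j=\tfrac12\big(\cos((j-1)\omega)-\cos(j\omega)\big),\qquad\sigma_j(n)=\sgn\big(\cos(n\omega)-\cos((j-\tfrac12)\omega)\big).
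\]
Telescoping gives $\sum_jb_j\sigma_j(n)=\cos(n\omega)$. Let $e_n=\sum_jp_{j,n}\chi_j$ be the periodic solution of \eqref{eq:cyc1}. It exists and is unique by Lemma \ref{lem:lin} with $\lambda=0$. The numbers $p_{j,n}$ do not depend on the window, and by linearity
\[
\sum_kp_{k,n}^\alpha=|G|\cos(n\omega+\arg G).
\]
As $|\arg G|<\omega/2$, this sum is strictly larger than $|G|\cos((j-\frac12)\omega)$ when $\sigma_j(n)=1$, and strictly smaller when $\sigma_j(n)=-1$.

Now $\skal{\chi_j,e_n^\alpha}=\norm{\chi_1}^2\sum_k\rho_{|j-k|}p_{k,n}^\alpha$. From $\norm{g_0-g_k}\leq k\norm{g_0-g_1}$ we get $0\leq1-\rho_k\leq k^2(1-\rho_1)$. Hence the first inequality in \eqref{eq:cyc2} holds with $\theta_j=\norm{\chi_1}^2|G|\cos((j-\frac12)\omega)$ once $\rho_1$ is close to $1$. The second follows because one sign changes at every step. Finally, $\rho_q=0$ implies $q^2(1-\rho_1)\geq1$, so $r\leq q$ when $\rho_1$ is close to $1$. Lemma \ref{lem:prob} completes the proof.
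\end{proof}

\section{Parameters used in practice}

For the Hann window $\sum_jg_j^2$ is constant, so the normalization only rescales it. The window is log-concave. Its autocorrelation is therefore log-concave and even, and $\rho_k$ is nonincreasing in $k\geq0$.

The number $\frac38\rho_1$ is the trapezoidal sum with step $1/W$ for the integral of $\sin^2(\pi t)\sin^2(\pi(t+1/q))$ over $[0,1-1/q]$. By Bernstein's inequality the second derivative of the integrand is bounded by $16\pi^2$. Hence
\begin{equation}\label{eq:hann}
\Big|\rho_1-\frac13\Big(1-\frac1q\Big)\Big(2+\cos\frac{2\pi}q\Big)-\frac1{2\pi}\sin\frac{2\pi}q\Big|\leq\frac{36}{W^2}.
\end{equation}
For $q=4$ the main term is $\frac12+\frac1{2\pi}=0.6591\ldots$ The following bounds result for $W=2048$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Hop size & Overlap & Theorem \ref{thm:FGLA} applies for\\
\hline
512 & 75\% & $0.94\leq\alpha<1$\\
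256 & 87.5\% & $0.59\leq\alpha<1$\\
128 & 93.75\% & $0.53\leq\alpha<1$\\
\hline
\end{tabular}
\end{center}
The first row contains the default configuration.

By \eqref{eq:hann} we have $\rho_1=1-O(q^{-2})$ and $\alpha_*=\frac12+O(q^{-2})$. Combining Theorems \ref{thm:FGLA} and \ref{thm:AGLA} with the result of \cite{AGLA} quoted in Section III, we obtain the exact threshold in the limit of large overlap.

\begin{cor}
Consider Hann windows with $a\geq5$ and even $q\geq4$, and assume \eqref{eq:cond} and $\gamma\leq1$.
\begin{enumerate}
\item[(i)] If $\nu<1-\gamma/2$, then \eqref{eq:regular} holds for every $q$, every signal and every initialization.
\item[(ii)] If $\nu>1-\gamma/2$ and $q$ is large enough, then under \textup{(S)} and \textup{(P)} the probability that \eqref{eq:regular} holds is at most $Ce^{-cL}$.
\end{enumerate}
For FGLA the two cases are $\alpha<1/2$ and $1/2<\alpha<1$, and \textup{(ii)} also holds with \textup{(R)}.
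\end{cor}

The best triple for AGLA reported in \cite[Table II]{AGLA} is $(\alpha,\beta,\gamma)=(1.05,1.35,1.25)$, which has $\nu=0.975$. All ten triples in that table satisfy \eqref{eq:cond}, with $0.88<\nu\leq0.99$ and $\gamma\geq1.25$. Theorem \ref{thm:AGLA} therefore applies to each of them when the overlap is large enough.

\section{Conclusion}

In its default configuration, FGLA fails to converge on all but an exponentially unlikely set of long random real signals and initial phases, although an exact solution exists. For Hann windows with growing overlap, the momentum at which this begins tends to $1/2$. The restriction on $\alpha$ in \cite{AGLA} thus cannot be removed by assuming a standard window, exact magnitudes, a random signal and a random start.

The theorems are asymptotic in the signal length and assume exact arithmetic. We have not estimated the constants, and the several amplitude scales in the construction make it likely that ours are extremely small. The results therefore do not contradict the good reconstructions seen in experiments, and they make no claim about audibility. They do not cover complex signals with unrestricted phases, the unperturbed zero-phase start, or 50\% overlap. It also remains open whether FGLA converges on typical signals for $1/2\leq\alpha\leq\alpha_*$ at a fixed overlap.

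\appendices
\section{Proofs of the auxiliary results}

\begin{proof}[Proof of Proposition \ref{prop:back}]
We start from the classical sign ambiguity between parts of a signal that share no frame \cite{NQL}. A small impulse placed between two such parts turns the wrong sign into an error, and this error spreads into a silent region. Weaker impulses then shape the error in the frames $1,\dots,r$.

Write $\mathbf 1_p$ for the unit impulse at the sample $p$. Call $2-3q,\dots,1-q$ the \emph{outer} frames and $2-q,\dots,0$ the \emph{buffer} frames. We describe a construction in these frames, to the left of the union $\Omega$ of the frames $1,\dots,r$. Its mirror image is carried out at the same time on the right. This is possible because the reflection of $\Omega$ maps frame $j$ to frame $r+1-j$ and replaces $g$ by its reversal, which satisfies the same assumptions. The left outer frames contain only samples smaller than $a=\min\Omega$, and no left outer or buffer frame contains a sample to the right of $\Omega$.

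\textbf{Step 1: Linearization at an impulse.} Let frame $j$ contain the sample $m$. Regard $g_jy$ as a function on $\Z_W$, take its even part with respect to $\ell\mapsto2m-\ell$, and multiply by $g_j$ again. Call the result $E_jy$, and define $O_jy$ in the same way from the odd part. Both operators are positive semidefinite, $E_j+O_j=g_j^2$, and
\begin{equation}\label{eq:mirror}
E_j\mathbf 1_p=\tfrac12g_j(p)\big(g_j(p)\mathbf 1_p+g_j(p')\mathbf 1_{p'}\big),
\end{equation}
where $p'\in[ja,ja+W-1]$ is determined by $p+p'\equiv2m\pmod W$.

Suppose that $x=\pm\mathbf 1_m+y$ and $v=\mathbf 1_m+h$ on frame $j$, with $y$ and $h$ small. We use $|1+\xi|=1+\operatorname{Re}\xi+O(|\xi|^2)$ and $\ph(1+\xi)=1+i\operatorname{Im}\xi+O(|\xi|^2)$ in each frequency bin. The contribution of frame $j$ to $\Phi_{|Tx|}(v)$ is then
\begin{equation}\label{eq:spike}
g_j(m)^2\mathbf 1_m\pm E_jy+O_jh+O(\norm y^2+\norm h^2).
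\end{equation}

\textbf{Step 2: A stable solution with a wrong sign.} Put $m=a-W$. The outer frames $2-2q,\dots,1-q$ are exactly the frames containing $m$, and the remaining outer frames are exactly those containing $m-W$. For the magnitudes of $x^0=\mathbf 1_m-\mathbf 1_{m-W}$, the signal $v^0=\mathbf 1_m+\mathbf 1_{m-W}$ is a fixed point. By \eqref{eq:spike}, the derivative $H_0$ at $v^0$ satisfies
\[
N:=\mathrm{Id}-H_0=Z+\Pi_++\Pi_- .
\]
Here $Z$ is multiplication by the sum of $g_j^2$ over all frames other than $2-3q,\dots,1-q$. The operators $\Pi_+$ and $\Pi_-$ are the sums of the $E_j$ over the frames containing $m$ and $m-W$, respectively.

We claim that $N$ is positive definite. Suppose $\skal{Ne,e}=0$ with $e\neq0$. Then $g_je$ is odd about $m$ for the outer frames, and zero for all others. Let $p$ be the largest sample with $e(p)\neq0$, and let $j=\lfloor p/a\rfloor$. Since $g_j(p)>0$, frame $j$ is outer. Oddness forces $p'\neq p$ and $g_j(p')e(p')\neq0$. Thus $ja\leq p'<p<(j+1)a$, so $p+p'$ is not a multiple of $2a$. This contradicts $p+p'\equiv2m\pmod W$, because $q$ is even.

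\textbf{Step 3: An error in the buffer frames.} List the samples congruent to $m\pm2$ modulo $W$ in decreasing order as $(p_i)_{i\in\Z}$, with
\[
p_0=m+W-2=a-2,\quad p_1=m+2,\quad p_2=m-2,\quad p_3=m-W+2,\quad p_4=m-W-2 .
\]
By \eqref{eq:mirror}, the operators $N$ and $\Pi_\pm$ preserve the signals supported on these samples and are tridiagonal there. The entries of $N$ linking $p_i$ and $p_{i+1}$ are positive for $i=0,1,2,3$, since these pairs lie in the outer frames $1-q$, $-q$, $1-2q$ and $-2q$. The entry linking $p_{-1}$ and $p_0$ is zero.

Let $x^1=x^0+\eps_1\mathbf 1_{p_2}$. Only outer frames contain $p_2$. The implicit function theorem and \eqref{eq:spike} give a fixed point $v^1=v^0+\eps_1h+O(\eps_1^2)$, supported in the outer frames, where
\[
h=N^{-1}(\Pi_+-\Pi_-)\mathbf 1_{p_2}=\mathbf 1_{p_2}-2N^{-1}\Pi_-\mathbf 1_{p_2}.
\]
We claim that $h(p_0)\neq0$. With $\psi=N^{-1}\mathbf 1_{p_0}$ we have $h(p_0)=-2(\Pi_-\psi)(p_2)$. Suppose that this number vanishes. The frames of $\Pi_-$ contain no $p_i$ with $i\leq1$, and those of $\Pi_+$ contain no $p_i$ with $i\geq3$. The equation $N\psi=\mathbf 1_{p_0}$ therefore yields
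\[
0\leq\skal{\Pi_-\psi,\psi}=-\sum_{i\geq3}Z(p_i)\psi(p_i)^2 .
\]
Since $Z(p_i)>0$ for $i\geq4$, we get $\psi(p_i)=0$ for these $i$. The rows $p_4,p_3,p_2,p_1$ of $N\psi=\mathbf 1_{p_0}$ then show, one after another, that $\psi$ vanishes at $p_3,p_2,p_1,p_0$. Row $p_0$ now reads $0=1$, which proves the claim.

In each buffer frame, $p_0$ is the only sample at which $h$ is nonzero. Hence, for small $\eps_1>0$, all coefficients of $v^1$ in the outer and buffer frames are nonzero, and the derivative at $v^1$ has its spectrum in $[0,1)$. As $\eps_1\to0$, the phases of $v^1$ in the buffer frames tend to those of $h(p_0)\mathbf 1_{p_0}$. The signal $x^1$ vanishes in these frames.

\textbf{Step 4: Controlling the fixed point on $\Omega$.} Put
\[
x_z=x^1+\eps_2(\mathbf 1_{p_0}+z),
\]
where $\eps_2>0$ and $z$ is supported in $[(2-q)a,a-1]$. From now on $x^1$, $v^1$, $z$ and $x_z$ include their mirrored counterparts. Let $z$ range over a closed ball $B$ around $0$, independent of $\eps_1$ and $\eps_2$, which is so small that no buffer coefficient of $x_z$ vanishes.

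For fixed $\eps_1$, the vector $|Tx_z|$ is supported in the frames $\mathcal J$ and tends to $|Tx^1|$ in $C^1(B)$ as $\eps_2\to0$. For $s$ supported in these frames, $\Phi_s(v)$ is linear in $s$ and smooth in $v$ near $v^1$. The implicit function theorem therefore gives fixed points $v_z$ that tend to $v^1$ in $C^1(B)$. This proves (i), and the part of (ii) that concerns $\mathcal J$.

For small $\eps_2$ the derivative at $v_z$ still has its spectrum in $[0,1)$. When \eqref{eq:hess} is evaluated at $\chi_1,\dots,\chi_r$, the outer frames contribute nothing and the buffer frames contribute $O(\eps_2)$. So (iv) holds at every $z\in B$ once $\eps_2$ is small.

On $\Omega$, only buffer frames contribute to $v_z=\Phi_{|Tx_z|}(v_z)$. Let first $\eps_2\to0$ and then $\eps_1\to0$. The map $z\mapsto v_z|_\Omega/\eps_2$ converges in $C^1(B)$ to a smooth map $\Psi$, in which the buffer phases are replaced by their limits from Step 3. By \eqref{eq:spike} we have $\Psi(0)=0$, and the derivative of $\Psi$ at $0$ with respect to the left part of $z$ is
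\[
z\longmapsto\sgn(h(p_0))\sum_{j=2-q}^0(E_jz)|_\Omega ,
\]
where the reflections are now taken about $p_0$.

Let $\mathcal R$ consist of the first two samples of each frame $j$ with $1\leq j\leq\min(r,q/2)$, and the last two samples of each frame $j$ with $q/2<j\leq r$. We show that the range of $D\Psi(0)$ contains $\mathbf 1_\ell$ for every $\ell\in\mathcal R$. By symmetry and $r\leq q$, it suffices to consider $\ell\in\{ja,ja+1\}$ with $j\leq q/2$. Put $p=2p_0-\ell<a$. Since $a\geq5$, the buffer frame $1-j$ contains both $p$ and $\ell$. No other sample of $\Omega$ congruent to $\ell$ modulo $W$ lies in a left buffer frame. By \eqref{eq:mirror}, $D\Psi(0)\mathbf 1_p$ is thus a nonzero multiple of $\mathbf 1_\ell$.

\textbf{Step 5: Choice of $z^*$.} The first two samples of frame $j$ lie in no later frame, and its last two lie in no earlier frame. Eliminating from both ends, we see that $g_1,\dots,g_r$ are linearly independent on $\mathcal R$.

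Moreover, for $1\leq j\leq r$ and $k\neq0$, the function $g_j(\ell)e^{-2\pi ik\ell/W}$ is not a complex linear combination of them on $\mathcal R$. Indeed, for $j\leq q/2$ the same elimination would remove $g_1,\dots,g_{j-1}$ from the combination. The exponential would then take equal values at $ja$ and $ja+1$, which is false. The case $j>q/2$ is symmetric.

A real vector space is not a finite union of proper subspaces. Hence there is a real signal $e$ supported in $\mathcal R$ whose coefficients in the frames $1,\dots,r$ vanish exactly at $k=0$. Write $e=D\Psi(0)z'$. The map $z\mapsto(\skal{\chi_j,\Psi(z)})_{j=1}^r$ is a submersion at $0$, and $z'$ lies in the kernel of its derivative. Its zero set therefore contains points $\kappa z'+o(\kappa)$ as $\kappa\to0$. For small $\kappa>0$ such a point is interior to $B$, the map is still a submersion there, and the coefficients of $\Psi=\kappa e+o(\kappa)$ with $1\leq j\leq r$ and $k\neq0$ are nonzero.

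A zero with these properties persists under $C^1$-small perturbations of $\Psi$. Choosing $\eps_1$ and then $\eps_2$ small, we obtain a point $z^*$ that satisfies (ii) and (iii).
\end{proof}

\begin{lem}\label{lem:lin}
Assume \eqref{eq:cond} and consider the scalar recursion
\[
p_{n+1}=(1-\gamma)p_n^\beta+\gamma\lambda p_n^\alpha+f_n,\qquad n\geq0 .
\]
For each $\lambda\in[0,1)$ its homogeneous part is exponentially stable. If $(f_n)$ is periodic with mean zero and $p_{-1},p_0$ are fixed, then there is a constant $C$ such that $|p_n(\lambda)|\leq C$ and $|p_n(\lambda)-p_n(0)|\leq C\lambda$ for all $n\geq-1$ and $\lambda\in[0,1]$.
\end{lem}

\begin{proof}
The characteristic polynomial is $Q(z)=z^2-(1-\gamma+\gamma\lambda+k)z+k$, where $k=(1-\gamma)\beta+\gamma\lambda\alpha$. By \eqref{eq:cond},
\[
Q(1)=\gamma(1-\lambda),\qquad Q(-1)\geq2-\gamma+2(1-\gamma)\beta>0,\qquad k\leq\nu<1 .
\]
The Schur--Cohn criterion places both roots in the open unit disc for $\lambda<1$. For $\lambda=1$ the roots are $1$ and $\nu\in(-1,1)$.

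In particular, $Q$ has no root on the unit circle other than $1$. Expanding $(f_n)$ in a finite Fourier series, we obtain a periodic particular solution that is smooth in $\lambda\in[0,1]$.

The remaining homogeneous solution is bounded uniformly in $n$ and $\lambda$. Near $\lambda=1$ this holds because the two roots are separated and have modulus at most $1$. On compact subsets of $[0,1)$, the powers of the companion matrix and their derivatives in $\lambda$ decay exponentially and uniformly. This proves the first bound on $[0,1]$ and the second on $[0,1/2]$. For $\lambda\geq1/2$ the second bound follows from the first.
\end{proof}

\end{document}
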